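# Minimax Regret of Branching Reinforcement Learning for Every Trigger Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in the branching reinforcement learning model of Du and Chen (2022). In each of $S$ states the agent plays $m$ out of $N$ base actions, and each of the $K$ episodes is a random tree of depth $H$. For trigger probabilities at most $1/m$, the published lower bound is $\Omega(H\sqrt{SNK})$, and the published upper bound is of order at least $H^2\sqrt{SNK}$. We determine the minimax expected regret up to absolute constants, for all $m\ge2$, $N\ge 2m$, $S\ge3$ and every bound $\bar q$ on the trigger probabilities. With $\lambda=m\bar q$ and $\tau=\sum_{i=0}^{H-1}\min\{\lambda,1/\lambda\}^i$, it is
$$\Theta\Big(\max\{1,\lambda\}^{H-1}\sqrt{\lambda\tau^3SNK}\Big)$$
once $K$ passes an explicit threshold. In particular, it is $\Theta(\sqrt{H^3SNK})$ for $\bar q=1/m$. For bounded $\lambda$, the threshold is within a polylogarithmic factor of the point where sublinear regret becomes possible, and our bounds match up to logarithmic factors for every $K$. The algorithm is computationally efficient.

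## 1 Introduction

In standard episodic reinforcement learning (RL), the agent takes one action per step and follows a path. Du and Chen (2022) introduced *branching RL* for tasks such as hierarchical recommendation, where several options are offered together and each accepted option opens its own continuation. The agent plays $m$ base actions at a state. Each is triggered with an unknown probability, and each triggered base action yields a reward and a successor state.

Assuming that all trigger probabilities are at most $1/m$, Du and Chen state the regret bounds
$$O\Big(H\sqrt{SNK}\,\log\frac{SNH(m^H\vee K)}{\delta}\Big)\qquad\text{and}\qquad\Omega\big(H\sqrt{SNK}\big).\tag{1}$$
The logarithm is at least $H\log m$ for every $K$. So the two bounds differ by a factor of order at least $H$ whenever $m\ge 2$. For larger trigger probabilities they give an exponential lower bound and no upper bound. We know of no later improvement.

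Closing these gaps raises three difficulties.

1. A bonus that guarantees optimism costs a logarithmic factor, and here the logarithm of the sample size can be of order $H$.
2. The samples of a state–base action pair must be shared among all steps. The value estimates then depend on the samples used to evaluate them, and the usual remedy adds a term quadratic in $S$.
3. One episode may visit a pair exponentially often while the policy stays fixed.

Our contributions are as follows.

- We give an efficient algorithm, $\mathtt{BranchMOSS}$, for an arbitrary trigger threshold $\bar q$. The leading term of its expected regret has no logarithmic factor, and the additive term is linear in $SN$ up to logarithms. In the setting of (1), the bound is $O(\sqrt{H^3SNK})+\tilde O(H^2SN)$.
- We prove a lower bound that matches the leading term up to an absolute constant. For $H\ge2$ and $\lambda=m\bar q$, this gives the rates in the table below.
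- We show that the number of triggered states can have second moment $\Theta(H^3)$. This corrects an $O(H^2)$ estimate used in the proof of (1), and it explains the exponent $3/2$.

| Regime | Minimax regret (for $K$ as in Corollary 6) |
|---|---|
| Subcritical, $\lambda\le1-1/H$ | $\Theta\big(\sqrt{\lambda SNK/(1-\lambda)^3}\big)$ |
| Critical, $1-1/H\le\lambda\le1+1/H$ | $\Theta\big(\sqrt{H^3SNK}\big)$ |
| Supercritical, $\lambda\ge1+1/H$ | $\Theta\big(\lambda^{H+1}\sqrt{SNK/(\lambda-1)^3}\big)$ |

Complete proofs are in the Appendix.

## 2 Related Work

**Branching RL.** The model is due to Du and Chen (2022). So is the method of planning with one component function per base action and a linear maximization oracle. Hahn et al. (2021) study Q-learning for a related branching model with a total-cost objective.

**Standard RL.** Azar et al. (2017) and Zanette and Brunskill (2019) obtain minimax regret up to logarithms for large $K$. For time-inhomogeneous MDPs, Zhang et al. (2023) remove the restriction on $K$. We borrow their doubling batches and their union bound over "profiles" of batch counts. Their decoupling uses independence between the samples of different steps, which is unavailable here.

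Zamir et al. (2026) prove expected regret $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$ for time-inhomogeneous MDPs with $A$ actions, extending the MOSS algorithm of Audibert and Bubeck (2009). Like them, we allow optimism to fail and weight the failures by occupancies. Lee and Oh (2025) also relax optimism, using a purely count-based bonus. Logarithms cannot always be removed when samples are shared across steps: Chen (2026) shows that $O(\sqrt{SAK})$ regret is impossible for time-homogeneous MDPs with returns in $[0,1]$.

**Stability.** Our decoupling lemma uses the dyadic block decomposition of Bousquet et al. (2020), which builds on Feldman and Vondrák (2019). We choose the blocks at random, so that deleting $\ell$ samples moves the value estimates in proportion to $\sqrt\ell$. A different leave-one-out argument for RL appears in Agarwal et al. (2020).

## 3 Problem Formulation

**Branching MDP.** The state space $\mathcal S$ has $S\ge2$ elements. One is the absorbing, zero-reward *ending state* $s_\perp$, and the others are *regular*. There are $N$ base actions, and $\mathcal A$ is a family of $m$-element sets of base actions, called *super actions*. Let $\mathcal X$ be the set of pairs $x=(s,a)$ of a regular state and a base action. Each pair has a trigger probability $q(x)$, a transition law $p(\cdot|x)$ and a reward $r(x)\in[0,1]$. None of these depends on the step.

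**Assumption 1 (Trigger Threshold).** For a known $\bar q\in(0,1]$, we have $q(x)\le\bar q$ for all $x$.

Every instance satisfies this with $\bar q=1$. The setting of (1) is $\bar q=1/m$.

**Online Game.** The agent knows $K$ and the whole instance except $q$ and $p$. Before episode $k$ she chooses a policy $\pi^k=(\pi^k_h:\mathcal S\to\mathcal A)_{h\in[H]}$. Step 1 has one node, in a regular state $s^k$. A node in a regular state $s$ at step $h$ *visits* the $m$ pairs $(s,a)$ with $a\in\pi^k_h(s)$.

A visit to $x$ is triggered with probability $q(x)$, independently of all else. It then pays $r(x)$ and creates a node at step $h+1$ whose state has law $p(\cdot|x)$. An untriggered visit pays nothing and ends its branch. The agent observes the whole tree.

**Notation.** The *outcome* of a visit is its successor state if it is triggered, and a symbol $\dagger$ otherwise. Every function on $\mathcal S$, including a constant function, is extended by zero at $\dagger$. We write
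$$P_x\varphi=q(x)\sum_{s'}p(s'|x)\varphi(s').$$
Thus $P_x$ is a measure on $\mathcal S$ of mass $P_x1=q(x)$. The letter $C$ denotes absolute constants that may change between occurrences.

**Bellman Equations.** Values vanish at $s_\perp$ and at step $H+1$, and
$$V^\pi_h(s)=\sum_{a\in\pi_h(s)}P_{s,a}\big(r(s,a)+V^\pi_{h+1}\big),\qquad V^*_h(s)=\max_{A\in\mathcal A}\sum_{a\in A}P_{s,a}\big(r(s,a)+V^*_{h+1}\big).$$
Let $\pi^*$ attain these maxima.

**Regret Minimization.** The regret is
$$\mathtt{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s^k)-V_1^{\pi^k}(s^k)\big).$$
Unless stated otherwise, the initial states are arbitrary but fixed in advance. The *minimax regret* is the smallest expected regret that an algorithm can guarantee over all instances and initial states with the given $S,N,m,H,\bar q,K$.

## 4 Properties of the Branching MDP

### 4.1 The Scale of Values

Define
$$\lambda=m\bar q,\qquad\mu=\min\{\lambda,1/\lambda\},\qquad\tau=\sum_{i=0}^{H-1}\mu^i,\qquad G_h=\sum_{i=0}^{H-h}\lambda^i.$$
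Set $G_{H+1}=0$ and $G=G_1=\tau\max\{1,\lambda\}^{H-1}$. Here $\lambda$ bounds the mean number of children of a node, and $\tau\in[1,H]$ is an effective horizon. When $\lambda=1$, we have $G=\tau=H$.

**Lemma 2 (Scale of Values).** For all $\pi$ and $h\in[H]$,
$$0\le V^\pi_h\le\lambda G_h,\qquad G_h=1+\lambda G_{h+1}\le\min\{1,\lambda^{1-h}\}\,G,\qquad V^*_{h+1}\le V^*_h.$$

### 4.2 The Number of Triggered States

Let $Z_h$ be the number of nodes in regular states at step $h$.

**Lemma 3 (Triggered States).**

(a) Under any policy, $\mathbb EZ_h\le\lambda^{h-1}$ and $\mathbb E\exp\big(Z_hG_h/(\tau G)\big)\le e$.

(b) If $q(x)=1/m$ and $p(s_\perp|x)=0$ for all $x$, then
$$\mathbb E\Big(\sum_{h=1}^HZ_h\Big)^2=H^2+\Big(1-\frac1m\Big)\frac{(H-1)H(2H-1)}6.$$

**Remark 1.** Part (b) is a classical type of Galton–Watson computation (see Harris, 1963). It shows that the bound $3H^2$ in Lemma 5 of Du and Chen fails for $m\ge2$ and $H\ge14$. Their proof treats two nodes as independent when neither descends from the other, but such nodes can share an ancestor other than the root. This does not refute the upper bound in (1), whose logarithm contains an extra factor $H$. We use none of their lemmas.

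## 5 Branching RL with Regret Minimization

### 5.1 Algorithm $\mathtt{BranchMOSS}$

Given $\delta\in(0,1)$, let
$$\Pi=\frac{8SNHK}\delta,\qquad L=\log\Pi,\qquad T=\min\{H,\lceil12\tau L\rceil\},\qquad J=\lceil6\log_2\Pi\rceil.$$

**Batches.** The outcomes of each pair $x$ are stored in consecutive, disjoint batches. Batch $j\in[J]$ has size $n_j=2^j$, and outcomes after batch $J$ are discarded. For a complete batch with outcomes $X_{x,j,i}$, define
$$\hat P_{x,j}\varphi=\frac1{n_j}\sum_{i=1}^{n_j}\varphi(X_{x,j,i}),\qquad\hat M_{x,j}=\mathcal N(\hat P_{x,j}).$$
Here $\mathcal N(Q)=\min\{1,\bar q/(Q1)\}\,Q$ rescales a measure to have mass at most $\bar q$, and $\mathcal N(0)=0$.

**Bonuses.** Given a parameter $\kappa\in\{1,\sqrt L\}$, let
$$n_*=\frac{m\tau K}{SN},\qquad\epsilon=\kappa G\sqrt{\frac{\bar q}{n_*}},\qquad t_j=\frac{n_j}{n_*},\qquad\beta(t)=\min\{t^{-3/4},t^{-3/2}\}.$$
With $n_0=1$, the bonuses are
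$$b_j=\epsilon\beta(t_j)+\frac{c_0GTL^3}{n_j}\quad(0\le j<J),\qquad b_J=0.$$
The absolute constant $c_0\ge1$ is fixed in Appendix B.1.3. The first term of $b_j$ exceeds the noise level $G\sqrt{\bar q/n_j}$ when $n_j\ll n_*$, and falls below it when $n_j\gg n_*$. This makes both the cost of the bonus and the cost of failed optimism geometric sums over $j$.

> **Algorithm 1: $\mathtt{BranchMOSS}$**
>
> For $k=1,\dots,K$:
>
> 1. Let $\mathbf j^k(x)$ be the number of complete batches of $x$. Set $\bar V^k_{H+1}=0$ and $\bar V^k_h(s_\perp)=0$.
> 2. For $h=H,\dots,1$, all $x\in\mathcal X$ and all regular $s$, compute
> $$f^k_h(x)=\min\Big\{\bar qG_h,\ \min_j\big[\hat M_{x,j}(r(x)+\bar V^k_{h+1})+b_j\big]\Big\},$$
> $$\bar V^k_h(s)=\max_{A\in\mathcal A}\sum_{a\in A}f^k_h(s,a),$$
> and let $\pi^k_h(s)$ be a maximizer. The inner minimum is over $1\le j\le\mathbf j^k(x)$, with only $j=J$ allowed when $h>T$. An empty minimum is $+\infty$.
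> 3. Play $\pi^k$ and append the outcomes to the batches, step by step and in a fixed order within each step.

**Computation Efficiency.** Planning takes $O(HS^2NL)$ arithmetic operations and at most $HS$ calls to an oracle that maximizes a linear function over $\mathcal A$. It needs to be repeated only after a batch is completed, hence $O(SNL)$ times in total.

### 5.2 Regret Upper Bound

Define
$$R=G\sqrt{\lambda\tau SNK}=\max\{1,\lambda\}^{H-1}\sqrt{\lambda\tau^3SNK},\qquad R'=(1+\lambda)\,\tau GSNL^6.$$

**Theorem 4 (Regret Upper Bound).** Under Assumption 1, for every family $\mathcal A$ and every $K\ge1$, $\mathtt{BranchMOSS}$ satisfies the following.

(a) With $\kappa=1$, we have $\mathbb E[\mathtt{Regret}(K)]\le C(R+R')$.

(b) With $\kappa=\sqrt L$, we have $\mathtt{Regret}(K)\le C(R\sqrt L+R')$ with probability at least $1-\delta$. This holds even if the initial states are chosen adaptively.

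**Remark 2.** For $\bar q=1/m$ the two bounds are
$$O\big(\sqrt{H^3SNK}+H^2SNL^6\big)\qquad\text{and}\qquad O\big(\sqrt{H^3SNKL}+H^2SNL^6\big).$$
The upper bound in (1) has order $H(H\log m+L)\sqrt{SNK}$. So in the leading term, the factor $H\log m+L$ becomes $\sqrt H$ in expectation and $\sqrt{HL}$ with high probability. The proof of (1) also carries an additive term quadratic in $S$, whereas $R'$ is linear in $S$ up to logarithms.

**Regret Analysis.** We split the regret into the under-optimism $V^*-\bar V^k$ and the overestimation $\bar V^k-V^{\pi^k}$. The minimum over batches makes $\bar V^k$ monotone in the data. Hence one function bounds the under-optimism in all episodes, and we control its expectation without a logarithmic loss (Lemma 11).

Both parts require applying empirical measures to value estimates built from the same samples. Lemma 9 does this at a total cost of $O(R')$. Finally, in the analysis we stop an episode when it is about to complete a batch, and charge the value of the surviving nodes. By Lemma 3, this charge is $\tilde O(\lambda\tau G)$ however large the tree becomes (Lemma 12).

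### 5.3 Regret Lower Bound

**Theorem 5 (Regret Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $N\ge2m$, $S\ge3$, $H,K\ge1$ and $\bar q\in(0,1]$. For every algorithm there are an instance satisfying Assumption 1 and a sequence of initial states such that
$$\mathbb E[\mathtt{Regret}(K)]\ge c\min\{\lambda GK,R\}.$$
If $\lambda=1$, $S\ge4$ and $H\ge2$, a single initial state suffices.

**Lower Bound Analysis.** In our instance the informative state reproduces itself for about $\tau$ steps. Lowering its trigger probabilities by a relative amount $\eta\le1/\tau$ lowers the value by a relative amount of order $\tau\eta$. In the instance of Du and Chen the informative choice occurs at one step only, so this accumulation does not take place.

**Corollary 6 (Minimax Regret).** Let $m\ge2$, $N\ge2m$, $S\ge3$ and $L=\log(16SNHK)$. If
$$K\ge\frac{(1+\lambda)^2}{\lambda}\,\tau SNL^{12},$$
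the minimax regret is $\Theta(R)$, with absolute constants. For every $K$, it lies between $c\min\{\lambda GK,R\}$ and $C\sqrt{1+\lambda}\,L^3\min\{\lambda GK,R\}$.

*Proof.* The condition on $K$ gives $R'\le R\le\lambda GK$. For the second claim, the regret never exceeds $\lambda GK$, and $\min\{\lambda GK,R'\}\le\sqrt{\lambda GKR'}=\sqrt{1+\lambda}\,L^3R$. ∎

**Remark 3.** By Theorem 5, the worst-case regret is linear for $K\le\tau SN/\lambda$. For bounded $\lambda$, Corollary 6 therefore leaves only a polylogarithmic window of $K$ in which the bounds do not match up to constants. For $m=1$ the model is standard RL. Theorem 4 remains valid there but is not tight in general.

## 6 Conclusion and Future Work

We determined the minimax regret of branching RL below, at and above the critical threshold $1/m$, up to absolute constants once $K$ satisfies the condition of Corollary 6. For smaller $K$, we have not removed the factor $\sqrt{1+\lambda}\,L^3$. Adapting to the smallest valid $\bar q$ without knowing it also remains open. The reward-free bounds of Du and Chen use the estimate discussed in Remark 1, so their dependence on $H$ should be re-examined.

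# Appendix

## A Proofs for Properties of the Branching MDP

### A.1 Proof of Lemma 2

The definition gives $G_h=1+\lambda G_{h+1}$ and $G_{h+1}\le G_h$, which imply the bound on $G_h$. If $V^\pi_{h+1}\le\lambda G_{h+1}$, then $V^\pi_h\le m\bar q(1+\lambda G_{h+1})=\lambda G_h$. The Bellman optimality operator is monotone and is the same at every step. Since $V^*_H\ge0=V^*_{H+1}$, induction gives $V^*_h\ge V^*_{h+1}$. ∎

### A.2 Proof of Lemma 3

(a) Given the tree up to step $h$, $Z_{h+1}$ is a sum of $mZ_h$ independent Bernoulli variables with means at most $\bar q$. This gives the bound on the mean.

Let $F_h=\sum_{i=0}^{h-1}\lambda^i$. Since $e^y\le1/(1-y)$ for $y<1$,
$$\lambda\big(e^{1/F_{h+1}}-1\big)\le\frac\lambda{F_{h+1}-1}=\frac1{F_h}.$$
Hence $\mathbb Ee^{Z_{h+1}/F_{h+1}}\le\mathbb Ee^{Z_h/F_h}\le\dots\le e$. Finally, $F_h\le\tau\max\{1,\lambda\}^{h-1}$, so $F_hG_h\le\tau G$ by Lemma 2.

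(b) Here $(Z_h)$ is a martingale with mean 1, and each increment has variance $1-1/m$. We have
$$\sum_hZ_h=H+\sum_{h=2}^H(H-h+1)(Z_h-Z_{h-1}).$$
Orthogonality of the increments gives the formula. ∎

## B Proofs for Regret Minimization

### B.1 Proof of the Regret Upper Bound

#### B.1.1 Preliminaries

If $K<\tau SN/\lambda$, then $\mathtt{Regret}(K)\le\lambda GK\le R$. So assume $K\ge\tau SN/\lambda$, which implies $\bar q\ge1/K$. The definitions give
$$SNn_*\epsilon=Km\tau\epsilon=\kappa R,\qquad\epsilon\ge\bar qG/\Pi,\qquad\lambda G\le R.\tag{2}$$

**The sample table.** Draw all outcomes $X_{x,j,i}$ independently in advance, and let the visits read them in order. Visits beyond batch $J$ use further independent randomness. This does not change the law of the interaction.

A *profile* is a map $\mathbf j:\mathcal X\to\{0,\dots,J\}$. Let $f^{\mathbf j}_h$ and $W^{\mathbf j}_h$ be the component and value functions computed by Algorithm 1 from the table, with $\mathbf j$ in place of $\mathbf j^k$. Let $\mathbf J$ be the constant profile $J$. Backward induction gives
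$$0\le W^{\mathbf J}_h\le W^{\mathbf j}_h\le\lambda G_h,\qquad\bar V^k_h=W_h^{\mathbf j^k}.\tag{3}$$

**Further notation.** Call $j<J$ *active* if $b_j<\bar qG$. This property is deterministic, and it implies $n_j\bar q\ge L^3>4$. An inactive $j<J$ can be dropped from the minimum defining $f_h^{\mathbf j}$. Put
$$g_h=\frac{G_h}G,\qquad\epsilon_h=\epsilon\lambda^{1-h}\mu^{(h-1)/4}+\frac{\bar qG_h}\Pi,\qquad\chi(t)=\min\{t,1/t\}^{1/4},$$
$$\alpha=\frac1{TL^2},\qquad\alpha_h=\alpha\mathbf 1\{h\le T\}.$$
Then $\prod_h(1+\alpha_h)\le e$, $t\beta(t)\le\chi(t)$ and $\sum_j\chi(t_j)\le C$.

**Lemma 7 (Deterministic Inequalities).**

(a) We have $\epsilon g_h^{5/4}\le\epsilon_h$ and $\sum_hm\lambda^{h-1}\epsilon_h\le5\kappa R/K$.

(b) If $j<J$, and $j$ is inactive or $h>T$, then $\bar qG_h\le\epsilon_h+b_j$.

(c) For $y\ge0$, $0<g\le1$ and $t>0$,
$$ygt^{-1/2}\le\beta(t)+g^{5/4}(1+y^4)\chi(t),\tag{4}$$
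$$ygt^{-1/2}\le g^{5/4}+(1+g^{1/4}y^4)\beta(t).\tag{5}$$

(d) For finite measures $Q,Q'$ on $\mathcal S$ and $0\le\varphi\le w$,
$$|\mathcal N(Q)\varphi-\mathcal N(Q')\varphi|\le|(Q-Q')\varphi|+w|(Q-Q')1|,$$
$$Q\varphi-w|(Q-P_x)1|\le\mathcal N(Q)\varphi\le Q\varphi.$$

*Proof.* (a) The factor $\lambda^{1-h}\mu^{(h-1)/4}$ is at least 1 if $\lambda\le1$, and equals $\lambda^{-5(h-1)/4}$ otherwise. Lemma 2 gives the first claim. For the second, use (2), $\sum_{i=0}^{H-1}\mu^{i/4}\le4\tau$ and $\sum_h\lambda^hG_h\le H\lambda G$.

(b) The inactive case is immediate. If $T<h\le H$, then $H\mu^H\le\tau\le H/2$. Thus $1-\mu=(1-\mu^H)/\tau\ge1/(2\tau)$, and so $\mu^{h-1}\le\Pi^{-6}$. If $\lambda<1$, then $\epsilon_h\ge\epsilon\Pi\ge\bar qG$. If $\lambda>1$, then $G_h\le G\Pi^{-6}\le G/n_j\le b_j$.

(c) We use $v\le w+v^p/w^{p-1}$, valid for $p\ge1$ and $w>0$, with $v=ygt^{-1/2}$. For (4), take $w=\beta(t)$, with $p=4$ when $t\le1$ and $p=5/4$ when $t\ge1$. For (5) with $t\ge1$, take $w=g^{5/4}$ and $p=4$. For (5) with $t\le1$, use $yg\le1+g^{1/4}y^4$ and $t^{-1/2}\le\beta(t)$.

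(d) By scaling, let $w=1$. On the convex set $\{0\le y\le z\}$, the map $(y,z)\mapsto y\min\{1,\bar q/z\}$ is continuous and piecewise smooth, with partial derivatives bounded by 1 in absolute value. This gives the first claim. For the second, rescaling removes mass $(Q1-\bar q)_+\le|(Q-P_x)1|$. ∎

#### B.1.2 Concentration

We use Bernstein's inequality in the following form. A sum of $n$ i.i.d. variables in $[0,1]$ with mean at most $v$ deviates from its expectation by more than $\sqrt{2nvz}+z$ with probability at most $2e^{-z}$. The same holds for sampling without replacement from a finite population. Indeed, the moment generating function is then at most the one for sampling with replacement (Hoeffding, 1963, Theorem 4).

For active $j$, define
$$Y_{x,j,h}=\frac1\kappa\sqrt{\frac{n_j}{\bar q}}\left(\frac{|(\hat P_{x,j}-P_x)(r(x)+V^*_{h+1})|}{G_h}+|(\hat P_{x,j}-P_x)1|\right).$$
Equivalently,
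$$|(\hat P_{x,j}-P_x)(r(x)+V^*_{h+1})|+G_h|(\hat P_{x,j}-P_x)1|=\epsilon\,Y_{x,j,h}\,g_h\,t_j^{-1/2}.\tag{6}$$
Let $\bar Y_{x,j}=\max_hg_h^{1/4}Y^4_{x,j,h}$ for active $j$, and $\bar Y_{x,j}=0$ otherwise.

**Lemma 8 (Concentration).**

(a) For active $j$, we have $\mathbb EY_{x,j,h}^4\le C$ and $\mathbb E\bar Y_{x,j}\le C$.

(b) With probability at least $1-\Pi^{-5}$, we have $Y_{x,j,h}\le C\sqrt L/\kappa$ and $\hat P_{x,j}1\le C\bar q$ for all $x,h$ and active $j$.

(c) With probability at least $1-\Pi^{-2}$, we have $\|\hat P_{x,J}-P_x\|_1\le\bar q/\Pi$ for all $x$.

*Proof.* (a) Write $n=n_j$ and $X_i=X_{x,j,i}$. We claim that for any finite, pointwise ordered family $\Phi$ of fixed functions $\mathcal S\to[0,1]$,
$$\mathbb E\max_{\varphi\in\Phi}|n(\hat P_{x,j}-P_x)\varphi|^4\le C(n\bar q)^2.\tag{7}$$
Since $\varphi=\int_0^1\mathbf 1\{\varphi>v\}\,dv$, Jensen's inequality reduces (7) to indicators of nested sets $E\subseteq\mathcal S$. By symmetrization, the left side is then at most
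$$16\,\mathbb E\max_E\Big|\sum_i\varsigma_i\mathbf 1\{X_i\in E\}\Big|^4,$$
where the $\varsigma_i$ are independent uniform signs.

Condition on the sample, and let $n'$ be the number of triggered outcomes. These outcomes can be ordered so that each $E$ selects an initial segment. Doob's $L^4$ inequality bounds the conditional expectation by $3(4/3)^4(n')^2$. Since $\mathbb E(n')^2\le2(n\bar q)^2$, (7) follows.

Applying (7) to single functions gives $\mathbb EY^4_{x,j,h}\le C$. For $i\ge0$, consider the steps $h$ with $2^{-i-1}<g_h\le2^{-i}$. By Lemma 2, the corresponding functions $(r(x)+V^*_{h+1})/(2^{-i}G)$ are ordered and take values in $[0,1]$. So the maximum of $Y^4_{x,j,h}$ over these steps has expectation at most $C$. Hence $\mathbb E\bar Y_{x,j}\le C\sum_i2^{-i/4}\le C$.

(b) Apply Bernstein's inequality with $z=CL$ and a union bound, using $n_j\bar q\ge L$.

(c) We have $\mathbb E\|\hat P_{x,J}-P_x\|_1^2\le S\bar q/n_J$. By Markov's inequality, the total failure probability is at most $S^2N\Pi^2/(\bar qn_J)\le\Pi^{-2}$. ∎

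#### B.1.3 Decoupling

For an active $j$, a profile $\mathbf j$ and a step $h\in[H]$, define
$$\xi_{x,j}(\mathbf j,h)=\Big(|(\hat P_{x,j}-P_x)\phi|-\alpha P_x|\phi|\Big)_+,\qquad\text{where }\phi=W^{\mathbf j}_{h+1}-V^*_{h+1}.$$

**Lemma 9 (Decoupling).** Fix an active $j$ and a set $\mathcal X'$ of $d$ pairs. Let $\Theta$ be a deterministic finite set of maps that assign a profile $\mathbf j_x$ and a step $h_x$ to each $x\in\mathcal X'$. With probability at least $1-\Pi^{-4}$, every map in $\Theta$ satisfies
$$\sum_{x\in\mathcal X'}n_j\,\xi_{x,j}(\mathbf j_x,h_x)\le C_1GTL^2\big(d+\log|\Theta|+L\big).$$
The absolute constant $C_1$ does not depend on $c_0\ge1$.

*Proof.* Write $n=n_j$. Let $\hat\theta\in\Theta$ maximize the left side; it is a function of the table. Let $\ell_0$ be the power of two in $[1/\bar q,2/\bar q)$, so that $\ell_0<n/2$.

Draw a uniform permutation of $[n]$, independent of the table. For each $\ell=n/2,n/4,\dots,\ell_0$, cut it into consecutive *blocks* of length $\ell$. There are at most $2n$ blocks in all. A block $I$ of length $\ell<n/2$ lies in a parent block $I'$ of length $2\ell$.

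For a block $I$, delete the samples $X_{x,j,i}$ with $i\in I$, for every $x\in\mathcal X$. Let $\hat P^I_{x,j}$ be the average over the remaining samples of batch $j$. Let $W^{\mathbf j,I}$ be the resulting value function, with the other batches and all bonuses unchanged. For a map in $\Theta$, put
$$\phi_x=W^{\mathbf j_x}_{h_x+1}-V^*_{h_x+1},\qquad\phi^I_x=W^{\mathbf j_x,I}_{h_x+1}-V^*_{h_x+1}.$$
Both functions are bounded by $G$ in absolute value.

**Step 1: Stability, given the table.** Condition on a table that satisfies Lemma 8(b). A block $I$ of length $\ell$ is a uniform $\ell$-subset of $[n]$, and
$$(\hat P^I_{x,j}-\hat P_{x,j})\varphi=-\frac1{n-\ell}\sum_{i\in I}\big(\varphi(X_{x,j,i})-\hat P_{x,j}\varphi\big).$$
Take $\varphi=1$ and $\varphi=(r(x)+W^{\mathbf j}_{h+1})/G_h$, for all $x\in\mathcal X$, all $h$, and the at most $d$ profiles $\mathbf j$ used by $\hat\theta$. These functions are fixed under the conditioning, and their number is polynomial in $\Pi$.

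Since $\ell\bar q\ge1$, Bernstein's inequality without replacement bounds all these differences, for all blocks, by $CL\sqrt{\ell\bar q}/n$ in absolute value. The failure probability is at most $\Pi^{-5}$.

All normalized measures have mass at most $\bar q$, and batch $j$ is used only at steps $h\le T$. Minima and maxima are nonexpansive, so Lemma 7(d) gives
$$\|W^{\mathbf j,I}_h-W^{\mathbf j}_h\|_\infty\le\lambda\|W^{\mathbf j,I}_{h+1}-W^{\mathbf j}_{h+1}\|_\infty+\mathbf 1\{h\le T\}\,CmG_hL\frac{\sqrt{\ell\bar q}}n.$$
For $h'>h$ we have $m\lambda^{h'-h-1}G_{h'}\le G_h/\bar q$. Unrolling the recursion from step $h_x+1$ therefore gives, for the map $\hat\theta$,
$$\|\phi^I_x-\phi_x\|_\infty\le\omega_{|I|},\qquad\text{where }\omega_\ell=CGTL\frac{\sqrt{\ell\bar q}}{n\bar q}.\tag{8}$$

**Step 2: Concentration, given the permutation.** Fix a map in $\Theta$ and signs $\sigma\in\{-1,0,1\}^{\mathcal X'}$. For functions $\psi=(\psi_x)_{x\in\mathcal X'}$, write
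$$\Sigma_I(\psi)=\sum_{x\in\mathcal X'}\sigma_x\sum_{i\in I}\big(\psi_x(X_{x,j,i})-P_x\psi_x\big).$$
Let $\Lambda=\log(2n\,3^d|\Theta|\Pi^5)\le C(d+\log|\Theta|+L)$.

Suppose that $|\psi_x|\le w$ and that $\psi$ does not depend on the samples deleted for $I$. Condition on all other samples, and use $e^y\le1+y+y^2$ for $|y|\le1$. For fixed $0<\eta\le1/w$, Markov's inequality gives, with probability at least $1-e^{-\Lambda}$,
$$\Sigma_I(\psi)\le\eta|I|\sum_x|\sigma_x|P_x\psi_x^2+\Lambda/\eta.\tag{9}$$
We apply (9) once for each block.

- If $|I|=n/2$, take $\psi=\phi^I$ and $\eta=\alpha/(2G)$.
- If $|I|=\ell<n/2$, take $\psi=\phi^I-\phi^{I'}$ clipped to $[-w,w]$, with $w=3\omega_\ell$ and $\eta=1/(w\sqrt{\ell\bar q})$. The right side of (9) is then at most $w\sqrt{\ell\bar q}\,(d+\Lambda)\le CGTL(d+\Lambda)\ell/n$.

With probability at least $1-\Pi^{-5}$, these inequalities hold for all maps, signs and blocks.

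**Step 3: Summation.** The event of Lemma 8(b) and the events of Steps 1 and 2 hold together with probability at least $1-3\Pi^{-5}\ge1-\Pi^{-4}$. Take the map $\hat\theta$. Let $\sigma_x$ be the sign of $(\hat P_{x,j}-P_x)\phi_x$ if $\xi_{x,j}(\mathbf j_x,h_x)>0$, and let $\sigma_x=0$ otherwise. By (8), the clipping has no effect. Telescoping gives
$$\Sigma_{[n]}(\phi)=\sum_{|I|=n/2}\Sigma_I(\phi^I)+\sum_{|I|<n/2}\Sigma_I(\phi^I-\phi^{I'})+\sum_{|I|=\ell_0}\Sigma_I(\phi-\phi^I).$$

In the first sum, $P_x(\phi^I_x)^2\le2GP_x|\phi_x|+2\bar q\omega_{n/2}^2$. So this sum is at most
$$\alpha n\sum_x|\sigma_x|P_x|\phi_x|+CGTd+4GTL^2\Lambda.$$
The second sum has $n/\ell$ blocks at each of at most $CL$ lengths $\ell$, so it is at most $CGTL^2(d+\Lambda)$. The third sum is at most
$$\omega_{\ell_0}\,n\sum_x(\hat P_{x,j}1+P_x1)\le CGTLd.$$

The quantity to be bounded equals $\Sigma_{[n]}(\phi)-\alpha n\sum_x|\sigma_x|P_x|\phi_x|$, so the claimed inequality follows. It does not involve the permutation, so it holds with the stated probability over the table alone. ∎

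We now fix $c_0=\max\{1,3C_1\}$.

**Lemma 10 (Good Event).** There is an event $\mathcal E$ of probability at least $1-1/\Pi$ on which Lemma 8(b) and (c) hold and, for every active $j$,
$$\xi_{x,j}(\mathbf J,h)\le c_0GTL^3/n_j\quad\text{for all }x,h,\tag{10}$$
$$\sum_xn_j\max_{k,h}\xi_{x,j}(\mathbf j^k,h)\le CGTSNL^4.\tag{11}$$

*Proof.* For (10), apply Lemma 9 to each single pair, with $\Theta=\{(\mathbf J,h):h\in[H]\}$.

For (11), take $\mathcal X'=\mathcal X$. A nondecreasing sequence of $K$ profiles is determined by the first index, if any, at which each pair reaches each batch count. So there are at most $(K+1)^{SNJ}$ such sequences. Let $\Theta$ contain every map obtained by choosing one sequence and then, for each $x$, one member of that sequence and one step. Then $\log|\Theta|\le CSNL^2$, and $\Theta$ contains the map attaining the maxima in (11).

We have applied Lemma 9 at most $SNJ\le\Pi^2$ times. The total failure probability is at most $2\Pi^{-2}+\Pi^{-5}\le1/\Pi$. ∎

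#### B.1.4 Under-Optimism

Let $u_h=(V^*_h-W^{\mathbf J}_h)_+$. By (3), $V^*_h-\bar V^k_h\le u_h$ for every $k$.

**Lemma 11 (Under-Optimism).** For each fixed state $s$, we have $\mathbb E[u_1(s)\mathbf 1_{\mathcal E}]\le C\kappa R/K$. Moreover, there is an absolute constant $C_2$ such that on $\mathcal E$, for all $h$,
$$\lambda^{h-1}\|u_h\|_\infty\le C_2\frac{L^2}{\kappa^4}\cdot\frac{\kappa R}K.$$

*Proof.* Define
$$D_{x,h}=2+\sum_{j\text{ active}}(1+Y^4_{x,j,h})\chi(t_j).$$
By Lemma 8, $\mathbb ED_{x,h}\le C$, and $D_{x,h}\le CL^2/\kappa^4$ on $\mathcal E$. We claim that on $\mathcal E$,
$$P_x(r(x)+V^*_{h+1})-f^{\mathbf J}_h(x)\le\epsilon_hD_{x,h}+(1+\alpha_h)P_xu_{h+1}.\tag{12}$$
Consider which term attains the minimum in $f^{\mathbf J}_h(x)$.

- If it is $\bar qG_h$, the left side of (12) is at most zero.
- If it is batch $J$, Lemmas 7(d) and 8(c) bound the left side by $2\bar qG_h/\Pi+P_xu_{h+1}$.
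- Otherwise it is an active batch $j$, and $h\le T$. Let $\phi=W^{\mathbf J}_{h+1}-V^*_{h+1}$. By Lemma 7(d), (6) and (10), the left side is at most
$$\epsilon\big(Y_{x,j,h}g_ht_j^{-1/2}-\beta(t_j)\big)+P_x(\alpha|\phi|-\phi).$$
Now use (4), Lemma 7(a) and $\alpha|\phi|-\phi\le(1+\alpha)u_{h+1}$.

This proves (12). Sum it over $a\in\pi^*_h(s)$ and unroll the recursion to get
$$u_h(s)\le e\sum_{h'\ge h}\sum_xw_{s,h}(h',x)\,\epsilon_{h'}D_{x,h'}.$$
Here $w_{s,h}(h',x)$ is the expected number of visits to $x$ at step $h'$ under $\pi^*$ in the true model, starting from one node in state $s$ at step $h$. These weights are deterministic, and $\sum_xw_{s,h}(h',x)\le m\lambda^{h'-h}$. Both claims now follow from Lemma 7(a). ∎

#### B.1.5 Overestimation and Visitation

Let $\mathcal F_k$ be the history before episode $k$, together with $s^k$. Writing $j=\mathbf j^k(x)$, define the *price* of a visit to $x$ in episode $k$ by
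$$c^k(x)=\begin{cases}0,&j=J,\\ b_j,&j<J\text{ inactive},\\ b_j+\epsilon\beta(t_j)(1+\bar Y_{x,j})+\max_h\xi_{x,j}(\mathbf j^k,h),&j\text{ active}.\end{cases}$$
The prices are $\mathcal F_k$-measurable.

Let $\Gamma=\lambda\tau GL$. Let $\nu$ be the first step $h$ such that the visits at steps $1,\dots,h$ of episode $k$ complete a batch or have total price above $\Gamma$. Set $\nu=H+1$ if there is no such step. Whether $\nu\le h$ is determined before the outcomes of step $h$ are drawn.

Let $\Xi_k=\Gamma$ if $\nu\le H$, and let $\Xi_k$ be the total price of the episode otherwise. Thus $0\le\Xi_k\le\Gamma$.

**Lemma 12 (Overestimation).** On $\mathcal E$, for every $k$,
$$\bar V^k_1(s^k)-V^{\pi^k}_1(s^k)\le\frac{C(\kappa R+\Gamma)}K+2e\,\mathbb E[\Xi_k\mid\mathcal F_k].$$

*Proof.* Write $\Delta_h=\bar V^k_h-V_h^{\pi^k}$, $\phi_h=\bar V^k_h-V^*_h$ and $v_h=\|(-\phi_h)_+\|_\infty$. We prove the inequality on the larger, $\mathcal F_k$-measurable event on which

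- $\lambda^{h-1}v_h\le C_2L^2\kappa R/K$ for all $h$, and
- the bound of Lemma 8(c) holds for every $x$ with $\mathbf j^k(x)=J$.

Fix a history in this event. All expectations below are conditional on it.

**Step 1: One visit.** We have
$$f^k_h(x)-P_x(r(x)+\bar V^k_{h+1})\le\epsilon_h+c^k(x)+\alpha_hP_x|\phi_{h+1}|.$$
Indeed, let $j=\mathbf j^k(x)$. If $j=J$, the left side is at most $\bar qG_h/\Pi$. If $j<J$ and either $j$ is inactive or $h>T$, use Lemma 7(b). In the remaining case use $\hat M_{x,j}\le\hat P_{x,j}$, then (6), (5), Lemma 7(a) and the definition of $\xi_{x,j}$.

Since $|\phi_{h+1}|\le\Delta_{h+1}+2v_{h+1}$, it follows that
$$\Delta_h(s)\le\sum_{a\in\pi^k_h(s)}\Big[\epsilon_h+2\alpha_h\bar qv_{h+1}+c^k(s,a)+(1+\alpha_h)P_{s,a}\Delta_{h+1}\Big].\tag{13}$$

**Step 2: Stopping the tree.** Let $U_h$ be the sum of $\Delta_h$ over the nodes at step $h$. Let $B_h\ge0$ be the sum of $\epsilon_h+2\alpha_h\bar qv_{h+1}+c^k(x)$ over the visits at step $h$. Put $\gamma_h=\prod_{i<h}(1+\alpha_i)\le e$.

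By (13), the process $\gamma_hU_h+\sum_{i<h}\gamma_iB_i$ is a submartingale. Also $U_h\le\lambda G_hZ_h$ and $U_{H+1}=0$. Optional stopping gives
$$\Delta_1(s^k)\le e\,\mathbb E\Big[\sum_{h<\nu}B_h+\mathbf 1\{\nu\le H\}\lambda G_\nu Z_\nu\Big].$$

The prices before step $\nu$ sum to at most $\Xi_k$. The rest of $\sum_{h<\nu}B_h$ has expectation at most
$$\sum_h\big(m\lambda^{h-1}\epsilon_h+2\alpha_h\lambda^hv_{h+1}\big)\le(5+2C_2)\kappa R/K.$$

For the last term, the inequality $y\le L+e^{y-L}$ gives
$$\mathbf 1\{\nu\le H\}\lambda G_\nu Z_\nu\le\Xi_k+\frac{\lambda\tau G}\Pi\sum_he^{Z_hG_h/(\tau G)}.$$
By Lemma 3(a), the second summand has expectation at most $e\lambda\tau GH/\Pi\le\Gamma/K$. ∎

**Lemma 13 (Total Price).** On $\mathcal E$,
$$\sum_k\Xi_k\le CR'+\frac{2\kappa R}{SN}\sum_x\sum_{j<J}\chi(t_j)(2+\bar Y_{x,j}).$$

*Proof.* At most $SNJ$ episodes complete a batch. They contribute at most $SNJ\Gamma\le CR'$.

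In every other episode, $\Xi_k$ is at most the total price of the episode. Among these episodes, those with $\mathbf j^k(x)=j<J$ contain fewer than $n_{j+1}=2n_j$ visits to $x$ in total. So they contribute at most
$$\sum_x\sum_{j<J}2n_j\max_{k:\,\mathbf j^k(x)=j}c^k(x),$$
where an empty maximum is zero.

By (2), $n_j\epsilon\beta(t_j)\le\chi(t_j)\kappa R/(SN)$. This accounts for the terms of the price that contain $\beta$. By (11), the remaining terms sum to at most $CJ\cdot GTSNL^4$. This is at most $CR'$, because $J\le CL$ and $T\le C\tau L$. ∎

#### B.1.6 Proof of Theorem 4

By (3), Lemma 12 and $\Gamma\le R'$, on $\mathcal E$ we have
$$\mathtt{Regret}(K)\le\sum_ku_1(s^k)+C(\kappa R+R')+2e\sum_k\mathbb E[\Xi_k\mid\mathcal F_k].\tag{14}$$

(a) Let $\kappa=1$. The complement of $\mathcal E$ contributes at most $\lambda GK/\Pi\le R$ to the expected regret. The initial states are fixed, so Lemma 11 gives $\sum_k\mathbb E[u_1(s^k)\mathbf 1_{\mathcal E}]\le CR$.

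The last sum in (14) is nonnegative and has expectation $\mathbb E\sum_k\Xi_k$. By Lemmas 13 and 8(a),
$$\mathbb E\sum_k\Xi_k\le C(R+R')+K\Gamma/\Pi\le C(R+R').$$
This proves (a).

(b) Let $\kappa=\sqrt L$. On $\mathcal E$ we have $\|u_1\|_\infty\le C\kappa R/K$ and $\bar Y_{x,j}\le C$. Hence $\sum_k\Xi_k\le C(\kappa R+R')$ by Lemma 13.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\Big(\frac1\Gamma\sum_{i\le k}\Big(\tfrac12\mathbb E[\Xi_i\mid\mathcal F_i]-\Xi_i\Big)\Big)$$
is a supermartingale. So with probability at least $1-1/\Pi$,
$$\sum_k\mathbb E[\Xi_k\mid\mathcal F_k]\le2\sum_k\Xi_k+2\Gamma L.$$
Insert this into (14), and note that $\Gamma L\le R'$ and $2/\Pi\le\delta$. This part did not require the initial states to be fixed in advance. ∎

### B.2 Proof of the Regret Lower Bound

We use the change of measure of Auer et al. (2002), with $m$ parallel groups of base actions as in combinatorial bandits (Audibert et al., 2014).

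**Step 1: The instance.** Let $d=\lfloor N/m\rfloor\ge2$, and form $m$ disjoint groups of $d$ base actions. A super action contains one base action from each group. The states are $s_\perp$, a state $z$, and $S'=S-2$ *bandit states*. All rewards in regular states equal 1. Put
$$q_0=\min\{\bar q,3/4\},\qquad\eta=\min\Big\{\frac1\tau,\sqrt{\frac{dS'}{32q_0\tau K}}\Big\}.$$

At $z$, every base action is triggered with probability $\bar q$ and returns to $z$.

For each bandit state $s$ and each group, choose one *good* base action, independently and uniformly. It has trigger probability $q_0$ at $s$. The other base actions are *bad* and have trigger probability $q_0(1-\eta)$. A triggered visit at $s$ returns to $s$ with probability $\mu/\lambda$, and otherwise moves to $z$.

The initial states cycle through the bandit states.

**Step 2: The cost of a bad base action.** We have $V^*_h(z)=\lambda G_h$. If $q_0=\bar q$, every bandit state has this value too, so a triggered visit at step $h$ is worth exactly $G_h$ under optimal continuation. If $q_0<\bar q$, then $\lambda>3/2$ and $\mu/\lambda<4/9$, so it is worth at least $G_h/2$. In both cases the worth does not depend on the base action. Thus each bad base action played at a bandit state adds at least $q_0\eta G_h/2$ to the Bellman gap of its node.

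Let $h_1=\lceil\tau/4\rceil$ and $h\le h_1$. The ratio $G_h/\max\{1,\lambda\}^{H-1}$ is the sum defining $\tau$ with $h-1$ terms removed. Each term is at most 1, so $G_h\ge3G/4$.

The expected number of nodes in state $s^k$ at step $h$ is at least $1/2$. If $q_0<\bar q$, this holds because $\tau<3$ and $h_1=1$. Otherwise, since $\mu\ge1-1/\tau$, this number is at least
$$(\mu(1-\eta))^{h-1}\ge(1-1/\tau)^{2(h-1)}\ge1/2.$$

Unrolling the Bellman equations expresses $V_1^*-V_1^{\pi^k}$ as the expected sum of the Bellman gaps over all nodes. Therefore
$$\mathtt{Regret}(K)\ge\frac3{16}q_0\eta G\sum_k\sum_{h\le h_1}\#\{\text{bad base actions in }\pi^k_h(s^k)\}.\tag{15}$$

**Step 3: Information.** Fix $k$, $h$ and one group, and let $s=s^k$. Condition on all good base actions except that of this group at $s$. Let $\mathbb P_a$ be the joint law of the agent's randomness and the history before episode $k$ when $a$ is good. Let $\mathbb P_0$ be this law when all $d$ base actions of the group are bad at $s$.

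At most $K/S'$ earlier episodes started at $s$, and no other episode reaches $s$. Each of them has at most $\sum_h\mu^{h-1}=\tau$ nodes in state $s$ in expectation. Each such node plays exactly one base action of the group. Moreover,
$$\mathrm{KL}\big(\mathrm{Ber}(q_0(1-\eta)),\mathrm{Ber}(q_0)\big)\le\frac{q_0\eta^2}{1-q_0}\le4q_0\eta^2.$$
By the chain rule, $\sum_a\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le4q_0\eta^2\tau K/S'$. Pinsker's and Jensen's inequalities give
$$\frac1d\sum_a\mathbb P_a\big(a\in\pi^k_h(s)\big)\le\frac1d+\sqrt{\frac{2q_0\eta^2\tau K}{dS'}}\le\frac34.$$

**Step 4: Conclusion.** Averaged over the random instance, each count in (15) has expectation at least $m/4$. We have $mq_0\ge3\lambda/4$, $md\ge N/2$ and $S'\ge S/3$. So some instance satisfies
$$\mathbb E[\mathtt{Regret}(K)]\ge\frac3{256}mq_0GK\tau\eta\ge\frac9{1024}\lambda GK\min\Big\{1,\sqrt{\frac{\tau SN}{192\lambda K}}\Big\}\ge c\min\{\lambda GK,R\}.$$

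**A single initial state.** Let $\lambda=1$, $S\ge4$ and $H\ge2$. Use the construction above with $S'=S-3$ and horizon $H-1$. Add a root state at which every base action is triggered with probability $1/m$ and moves to a uniform bandit state. Start every episode at the root.

Each bandit state then has $1/S'$ nodes at step 2 in expectation, in every episode. So the bound of Step 3 holds for every bandit state. Inequality (15) holds with the steps shifted by one and the count at $s^k$ replaced by its average over the bandit states. Step 4 then gives $c\min\{HK,\sqrt{H^3SNK}\}$, after decreasing $c$. ∎
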